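\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Data-Based Representation of Flat Nonlinear Systems from Short Online Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extension of Willems' fundamental lemma to flat nonlinear systems assumes that a sequence of basis functions is persistently exciting. For many common bases, no experiment has this property. We replace it by a necessary and sufficient rank condition and prove that one online experiment meets this condition from every initial state. The data must be noise-free and the basis expansion exact, but the linearly independent basis functions are otherwise arbitrary and may be discontinuous. Consider a globally flat single-input single-output system of order $n$ with $r$ basis functions, and trajectories of length $L$. For $L\ge 2n$, our output-feedback experiment is fewer than $(r+1)n$ samples longer than the shortest one. For $L\ge 4n(r+1)$, we construct an experiment that is exactly the shortest. The designs extend to linearly parameterized systems with measured state that are exactly controllable in bounded time, the second design requiring an equilibrium. We also prove a worst-case lower bound for deterministic designs that is tight up to $4n-1$ samples for $n<L\le 2n$, and show that feedback is necessary in general.
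\end{abstract}

\section{Introduction}
Direct data-based control uses a measured trajectory in the place of a model. For controllable linear time-invariant (LTI) systems, this is justified by the fundamental lemma \cite{Willems05}: if the input is persistently exciting (PE), then the windows of the measured trajectory span all trajectories of a given length. Simulation and control then reduce to equations involving Hankel matrices \cite{Markovsky08}. The lemma is also a result on experiment design, because the user can enforce its hypothesis. If the input is selected online, the same conclusion can be reached with the least possible number of samples \cite{vanWaarde22}; see also \cite{Camlibel24}.

Nonlinear versions are available for Hammerstein and Wiener systems \cite{Berberich20}, for Koopman embeddings \cite{Shang24,Lazar25}, and in kernel form \cite{Molodchyk24,Hou26}. Our starting point is the result of Alsalti et al.\ for single-input single-output (SISO) flat systems \cite[Prop.~1]{Alsalti21}, which was extended to multivariable feedback linearizable systems in \cite{Alsalti23}. These two results assume that a sequence of basis functions is PE. This sequence depends on the response of the unknown system, so they do not say whether suitable data exist or how to obtain them.

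Several partial answers are known. Experiments for particular nonlinear classes are designed in \cite{DePersis21,Yuan22,AlsaltiPE}. The closest of these, \cite{AlsaltiPE}, treats flat systems with a specific polynomial basis by means of several experiments. For analytic basis functions, random inputs identify the unknown coefficients under the conditions in \cite{Musavi26,Boulle26}, but this can fail for smooth ones \cite{Musavi26}. For bounded Lipschitz basis functions, active exploration yields statistical guarantees under controllability assumptions \cite{Mania20}. Identification, however, needs only a data matrix of depth one to have full rank. A data-based representation needs a deep Hankel matrix of maximal rank, and its overlapping columns cannot be chosen separately.

This paper gives such experiments for arbitrary linearly independent basis functions. As in \cite[Prop.~1]{Alsalti21}, we assume noise-free data and an exact basis expansion. In Section III, we replace PE by an exact rank condition. For a globally flat SISO system of order $n$ with $r$ basis functions and trajectory length $L$, this gives a lower bound $N^\star$ on the length of every successful experiment. The number $N^\star$ is at least $rn$ below the length that PE requires. Section IV contains the main results. Without prior knowledge of the coefficients, and from any initial state, output feedback achieves the representation with fewer than $N^\star+(r+1)n$ samples if $L\ge2n$, and with exactly $N^\star$ samples if $L\ge4n(r+1)$. For $n<L\le 2n$, we determine the optimal worst-case length of deterministic designs up to $4n-1$ samples. We prove the upper bounds for a larger class of exactly controllable systems, which includes multivariable ones. Section V gives examples, one of which shows that open-loop inputs of any length can fail.

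\section{Preliminaries}
Given vectors $v_k\in\R^p$, we write $v_{[i,j]}$ for the column obtained by stacking $v_i,\dots,v_j$. The Hankel matrix of depth $L$ of $v=v_{[0,N-1]}$ is
\[
H_L(v)=\begin{bmatrix}v_{[0,L-1]}&v_{[1,L]}&\cdots&v_{[N-L,N-1]}\end{bmatrix}.
\]
Intervals of time indices consist of integers.

\begin{definition}
The sequence $v$ is PE of order $L$ if $H_L(v)$ has full row rank.
\end{definition}

By a (globally) \emph{flat SISO system} we mean a system
\begin{equation}\label{flat}
y_{k+n}=a^\top\Psi(u_k,\xi_k),\qquad \xi_k=y_{[k,k+n-1]},
\end{equation}
where $\Psi:\R\times\R^n\to\R^r$ has known, linearly independent components $\psi_1,\dots,\psi_r$, the vector $a$ is unknown, and $u\mapsto a^\top\Psi(u,\xi)$ maps onto $\R$ for every $\xi$. This is the normal form used in \cite{Alsalti21}, without its smoothness requirement. Surjectivity expresses the existence of a global linearizing feedback. We put $\Psi_k=\Psi(u_k,\xi_k)$. A bar indicates the same quantity for barred sequences.

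\begin{theorem}[{\cite[Prop.~1]{Alsalti21}}]\label{th:old}
Let $L>n$, and let $u_{[0,N-n-1]}$, $y_{[0,N-1]}$ be a trajectory of a smooth flat SISO system such that $\Psi_{[0,N-n-1]}$ is PE of order $L$. Then $\bar u_{[0,L-n-1]}$, $\bar y_{[0,L-1]}$ is a trajectory precisely when
\begin{equation}\label{repflat}
\begin{bmatrix}H_{L-n}(\Psi_{[0,N-n-1]})\\H_L(y_{[0,N-1]})\end{bmatrix}\alpha
=\begin{bmatrix}\bar\Psi_{[0,L-n-1]}\\ \bar y_{[0,L-1]}\end{bmatrix}
\end{equation}
has a solution $\alpha$.
\end{theorem}

Counting columns shows that this hypothesis requires
\begin{equation}\label{NPE}
N\ge N_{\rm PE}:=(r+1)L+n-1 .
\end{equation}
It may also be impossible to satisfy. Suppose that $b^\top\Psi_k=y_k$ holds identically for some $b$, as it does whenever the basis contains the linear terms. Then $b^\top\Psi_{k+n}=a^\top\Psi_k$ along every trajectory, so no data are PE of any order $L>n$.

We will need one standard fact on polynomial vectors. For a set $\cK$ of polynomials or polynomial vectors, $\cK^{<\lambda}$ denotes its elements of degree less than $\lambda$, with $\deg0=-\infty$. The coefficient of $z^j$ in $p$ is written $[z^j]p$.

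\begin{theorem}[{\cite{Forney75}, \cite[Sec.~6.3]{Kailath80}}]\label{th:reduced}
Every $\R[z]$-submodule $\cK$ of $\R[z]^{1\times q}$ has a basis $b_1,\dots,b_s$, with degrees $\nu_1,\dots,\nu_s$, such that for all $a_j\in\R[z]$,
\[
\deg\sum\nolimits_j a_jb_j=\max\nolimits_j\,(\deg a_j+\nu_j).
\]
In particular, $\dim\cK^{<\lambda}=s\lambda-\sum_j\nu_j$ for all large $\lambda$.
\end{theorem}

We call $s$ the rank and $\sum_j\nu_j$ the degree of $\cK$.

\section{Data-Based Representation without Persistency of Excitation}
Section III.A introduces the system class to which our arguments apply. Section III.B characterizes the data that represent all trajectories of such a system.

\subsection{Exactly Controllable Systems}
Let $X\subseteq\R^n$ have at least two elements and let $U$ be a nonempty set. We consider
\begin{equation}\label{sys}
x_{k+1}=Ax_k+\Theta\Psi_k,\qquad \Psi_k=\Psi(u_k,x_k),
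\end{equation}
whose right-hand side lies in $X$ for all $(u_k,x_k)\in U\times X$. The matrix $A$ and the map $\Psi:U\times X\to\R^r$, $r\ge1$, are known, whereas $\Theta\in\R^{n\times r}$ is unknown. The components of $\Psi$ are linearly independent. The following is assumed throughout.

\begin{assumption}\label{as}
There is an integer $\kappa\ge1$ such that every state in $X$ can be steered to every state in $X$ in at most $\kappa$ steps. The state $x_k$ is measured exactly and becomes available at time $k+\tau$, for some integer $\tau\ge0$.
\end{assumption}

System \eqref{flat} has this form with $x_k=\xi_k$, $\kappa=n$ and $\tau=n-1$. The delay arises because $\xi_k$ contains future outputs. By surjectivity, $\xi=0$ is an equilibrium for a suitable input. Globally feedback linearizable multivariable systems with an exact basis expansion \cite{Alsalti23} are covered in the same way, with $\kappa$ the largest relative degree and $\tau=\kappa-1$. Assumption~\ref{as} itself does not require feedback linearizability.

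\subsection{A Necessary and Sufficient Rank Condition}
Fix a horizon $\ell\ge1$, which corresponds to $L-n$ in \eqref{repflat}. With $q=n+r$, define
\[
w_k=\begin{bmatrix}x_k\\ \Psi_k\end{bmatrix}\in\R^q,\qquad W_k=w_{[k,k+\ell-1]}.
\]
Let $V_\ell$ be the span of the vectors $W_0$ over all trajectories of \eqref{sys}, and let $d_\ell=\dim V_\ell$. Since $x_{k+1}$ is a linear function of $w_k$,
\begin{equation}\label{dim}
\mu_\ell:=d_{\ell+1}-d_\ell\le r,\qquad d_\ell\le n+r\ell .
\end{equation}
Data $u_{[0,M-1]}$, $x_{[0,M]}$ provide $T=M-\ell+1$ columns $W_k$.

\begin{proposition}\label{pr:rank}
For data generated by \eqref{sys}, the following are equivalent.

(a) A pair $(\bar u,\bar x)\in U^\ell\times X^{\ell+1}$ is a trajectory of \eqref{sys} if and only if there is $\alpha\in\R^T$ with
\begin{equation}\label{rep}
\begin{bmatrix}H_\ell(\Psi_{[0,M-1]})\\H_{\ell+1}(x_{[0,M]})\end{bmatrix}\alpha
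=\begin{bmatrix}\bar\Psi_{[0,\ell-1]}\\ \bar x_{[0,\ell]}\end{bmatrix}.
\end{equation}

(b) The data satisfy
\begin{equation}\label{rank}
\rank\begin{bmatrix}W_0&\cdots&W_{T-1}\end{bmatrix}=d_\ell .
\end{equation}
In particular, (a) requires $T\ge d_\ell$.
\end{proposition}
\begin{proof}
Each column of the matrix in \eqref{rep} satisfies the linear equations $x_{j+1}=Ax_j+\Theta\Psi_j$, and so does each linear combination of columns. Hence \eqref{rep} always implies that $(\bar u,\bar x)$ is a trajectory.

For a trajectory, the same equations show that the block row of \eqref{rep} for $\bar x_\ell$ follows from the others. After reordering, the remaining rows read $[W_0\ \cdots\ W_{T-1}]\alpha=\bar W_0$. This is solvable for all trajectories if and only if $W_0,\dots,W_{T-1}$, which lie in $V_\ell$, span $V_\ell$.
\end{proof}

Proposition~\ref{pr:rank} is elementary. It is the generalized excitation condition of \cite{Markovsky23}, applied to a linear embedding in the spirit of \cite{MarkovskyBil}. Condition \eqref{rank} implies that $\Psi_0,\dots,\Psi_{T-1}$ span $\R^r$. When they do, the data determine $\Theta$ and hence $d_\ell$. Thus the data decide whether \eqref{rank} holds. It remains to show that a single trajectory can satisfy \eqref{rank}, and that a short one can be generated without knowing $\Theta$.

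\section{Online Experiment Design}
An \emph{online experiment} is a rule that selects $u_k$ from the past inputs and the states $x_j$ with $j\le k-\tau$. It may depend on $A$, $\Psi$, $X$, $U$, $\kappa$, $\tau$ and $\ell$, but it is given neither $\Theta$ nor $x_0$ in advance. Even for known $\Theta$, steering to $d_\ell$ independent windows one after another would take about $d_\ell(\ell+\kappa)$ steps. We will instead make all but a few consecutive windows contribute to the rank.

\subsection{Experiments for Arbitrary Horizons}
Call a time $s$ \emph{novel} if $\Psi_s\notin\spn\{\Psi_j:j<s\}$. The first lemma adapts to delayed measurements the known principle of planning through known transitions until an unknown one is reached \cite{Kearns02,Li08,Mania20}.

\begin{lemma}\label{le:explore}
There is an online experiment whose novel times $s_1<\dots<s_r$ satisfy $s_i-s_{i-1}\le\kappa+\tau+1$, where $s_0=-1$. At time $t_0=s_r+\tau+1$, the available measurements determine $\Theta$ and $x_0,\dots,x_{t_0}$.
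\end{lemma}
\begin{proof}
Let $\cS_i=\spn\{\Psi_{s_1},\dots,\Psi_{s_i}\}$, with $\cS_0=\{0\}$. Apply arbitrary inputs before time $\tau$. Suppose that at time $t=s_i+\tau+1$ the first $i$ novel times have been identified. Since $x_{s_i+1}$ is available, the restriction of $\Theta$ to $\cS_i$ is known. Every transition with $\Psi(u,x)\in\cS_i$ can therefore be simulated. If $i=r$, this proves the last assertion.

If $i<r$, simulate from $x_{s_i+1}$ with the inputs already applied. If a vector $\Psi_k\notin\cS_i$ with $k<t$ is met, the first such $k$ is $s_{i+1}$. Otherwise $x_t$ is known. In that case, apply a shortest input sequence along which $\Psi_k\in\cS_i$ at all steps but the last, and $\Psi_k\notin\cS_i$ at the last. Simulation decides whether a sequence has this property. To bound its length, use linear independence to choose $(u,x)$ with $\Psi(u,x)\notin\cS_i$. Steer to $x$, apply $u$, and truncate at the first exit from $\cS_i$. This gives such a sequence with at most $\kappa+1$ inputs.

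In both cases $s_{i+1}\le t+\kappa$. Apply arbitrary inputs until time $s_{i+1}+\tau+1$ and repeat.
\end{proof}

Along an infinite trajectory, call $k\ge0$ a \emph{pivot} if $W_k\notin\spn\{W_j:j<k\}$. A \emph{gap} is a maximal nonempty interval of non-pivots that is followed by a pivot. The Hankel structure limits the number of gaps, independently of the horizon.

\begin{lemma}\label{le:gaps}
If the columns $W_k$ of an infinite trajectory span $V_\ell$, then there are at most $\mu_\ell$ gaps.
\end{lemma}
\begin{proof}
Put $W_k^+=w_{[k,k+\ell]}\in V_{\ell+1}$. If $W_k^+=\sum_{j<k}\lambda_jW_j^+$, then $W_k=\sum_{j<k}\lambda_jW_j$ and $W_{k+1}=\sum_{j<k}\lambda_jW_{j+1}$, so neither $k$ nor $k+1$ is a pivot. Consequently, the vectors $W_k^+$ for which $k$ is a pivot or the last element of a gap are linearly independent. There are $d_\ell$ pivots, and hence at most $d_{\ell+1}-d_\ell$ gaps.
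\end{proof}

We next keep the gaps short. Let $g$ be a nonzero linear functional on $V_\ell$. Its \emph{index} $\iota(g)$ is the least $j\in[0,\ell]$ such that $g(W_0)$ depends only on $x_0,u_0,\dots,u_{j-1}$.

\begin{lemma}\label{le:decisive}
Let $j=\iota(g)$. There are $x^*\in X$ and $u',u''\in U$ with the following property for all $k\ge0$. If $j=0$, then $x_k=x^*$ implies $g(W_k)\ne0$. If $j\ge1$ and $x_{k+j-1}=x^*$, then at least one of the choices $u_{k+j-1}\in\{u',u''\}$ gives $g(W_k)\ne0$.
\end{lemma}
\begin{proof}
By time invariance, take $k=0$. For $j=0$, the claim holds because $g\neq0$. For $j\ge1$, write $g(W_0)=\sum_ic_iw_i$ and give the irrelevant inputs $u_j,\dots,u_{\ell-1}$ fixed values. Then, for some function $G$,
\[
g(W_0)=\sum\nolimits_{i<j-1}c_iw_i+G(x_{j-1},u_{j-1}).
\]
The sum does not involve $u_{j-1}$. By minimality of $j$, we have $G(x^*,u')\ne G(x^*,u'')$ for some $x^*,u',u''$. Whenever $x_{j-1}=x^*$, the two choices give different values of $g(W_0)$, and one of them is nonzero.
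\end{proof}

\begin{lemma}\label{le:complete}
Any trajectory $u_{[0,t_0-1]}$, $x_{[0,t_0]}$ has an infinite continuation whose columns span $V_\ell$ and in which each gap contains at most $\kappa$ integers $k\ge t_0$.
\end{lemma}
\begin{proof}
Once the inputs before time $t$ are fixed, so are the values $g(W_k)$ for $0\le k\le t-\iota(g)$. Call $g\neq0$ \emph{pending} at time $t$ if all these values are zero. The set of pending functionals can only shrink with time.

Round $i=1,2,\dots$ starts at time $t_{i-1}$ and selects a pending functional $g_i$ of least index $j_i$. Thus $j_1\le j_2\le\cdots$. If $t_{i-1}<j_i-1$, apply arbitrary inputs until time $j_i-1$. Then steer, in at most $\kappa$ steps, to the state $x^*$ of Lemma~\ref{le:decisive} for $g_i$. If $j_i\ge1$, apply an input that makes $g_i$ nonzero. The round is ended at the first time $t_i>t_{i-1}$ at which $g_i$ is not pending.

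The number $k_i=t_i-j_i$ is the first $k$ with $g_i(W_k)\ne0$, so it is a pivot. If $j_i=0$, then $t_i\le t_{i-1}+\kappa$. Otherwise $t_i\le\max\{t_{i-1},j_i-1\}+\kappa+1$. Since the indices do not decrease, we obtain in both cases
\begin{equation}\label{steps}
k_1\le t_0+\kappa,\qquad k_i\le k_{i-1}+\kappa+1\quad(i\ge2).
\end{equation}
The pairs $(j_i,k_i)$ are distinct, and there are at most $d_\ell$ pivots. Hence no functional is pending after finitely many rounds. Continue with arbitrary inputs. No nonzero functional on $V_\ell$ vanishes on all columns, so the columns span $V_\ell$.

Let $k^*$ be the last pivot. If $k^*\le t_0$, we are done. Otherwise, choose $g$ with $g(W_k)=0$ for $k<k^*$ and $g(W_{k^*})\ne0$. It is pending exactly at the times $t<k^*+\iota(g)$. Thus $t_{i-1}<k^*+\iota(g)\le t_i$ for some $i$, and $\iota(g)\ge j_i$ by the choice of $g_i$. It follows that $k^*\le k_i$. Given $t\in[t_0,k^*]$, there is therefore a first $i$ with $k_i\ge t$, and \eqref{steps} yields $k_i\le t+\kappa$. So no interval $[t,t+\kappa]$ with $t\ge t_0$ lies in a gap.
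\end{proof}

\begin{proposition}\label{pr:all}
Under Assumption~\ref{as}, for every $\ell\ge1$ there is an online experiment that satisfies \eqref{rank} from every initial state with
\begin{equation}\label{bound}
T\le d_\ell+\mu_\ell\max\{\kappa,\ \kappa+\tau+1-\ell\}+\tau .
\end{equation}
In particular, $T\le d_\ell+r\kappa+\tau$ if $\ell>\tau$.
\end{proposition}
\begin{proof}
Use Lemma~\ref{le:explore} until time $t_0$. At that time $\Theta$ and the trajectory so far are known, so the continuation of Lemma~\ref{le:complete} can be planned and applied. Let $T-1$ be its last pivot. Then \eqref{rank} holds, and $T-d_\ell$ is the total size of the gaps.

If $s$ is novel, then every $k\ge0$ in $[s-\ell+1,s]$ is a pivot. Indeed, $W_k$ contains $\Psi_s$ in a position where all earlier columns contain vectors $\Psi_j$ with $j<s$. A gap before $s_r$ thus lies in some interval $[s_{i-1}+1,s_i-\ell]$ and has at most $\kappa+\tau+1-\ell$ elements. A gap after $s_r$ has at most $\kappa$ elements outside $[s_r+1,t_0-1]$, and this interval has $\tau$ elements. Lemma~\ref{le:gaps} now gives \eqref{bound}, and \eqref{dim} gives the last assertion.
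\end{proof}

\subsection{The Shortest Experiment for Long Horizons}
If the system has an equilibrium and the horizon is long enough, all gaps can be removed. We use short excursions from the equilibrium, which play the role of the impulses in \cite{AlsaltiPE}. An excursion can excite several basis functions over several steps, so the correct spacing is not uniform. It is determined by the degrees of certain polynomial modules. We order the excursions backwards in time, so that the exploration of Lemma~\ref{le:explore} costs no additional samples.

\begin{proposition}\label{pr:exact}
Let Assumption~\ref{as} hold, let \eqref{sys} have an equilibrium $(u_e,x_e)$, and let
\begin{equation}\label{long}
\ell\ge(r+1)(\kappa+\tau+1)+2\kappa r+1 .
\end{equation}
Then there is an online experiment that satisfies \eqref{rank} from every initial state with $T=d_\ell$. No experiment is shorter, even if $\Theta$ is known and $x_0$ can be chosen.
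\end{proposition}
\begin{proof}
The last assertion follows from Proposition~\ref{pr:rank}. Put $D=2\kappa$ and $P=(r+1)(\kappa+\tau+1)-1$. Then $P>D$, and \eqref{long} reads $\ell\ge P+rD+2$. Apply Lemma~\ref{le:explore}, steer to $x_e$, and rest there. Since $t_0+\kappa\le P$, we have $x_P=x_e$, and the inputs from time $P$ on can be planned with $\Theta$ known. Let $w_e$ be the value of $w_k$ at the equilibrium.

\emph{Step 1: Linear laws of the system.}
A row $c=\sum_jc_jz^j\in\R[z]^{1\times q}$ acts on sequences by $(c\circ w)_k=\sum_jc_jw_{k+j}$. Let $\cN$ be the set of all $c$ with $c\circ w=0$ along every trajectory. For all $\lambda\ge1$,
\begin{equation}\label{codim}
d_\lambda=q\lambda-\dim\cN^{<\lambda}.
\end{equation}
An \emph{excursion} is a trajectory with $D+1$ inputs that starts and ends at $x_e$. If its samples are $\tilde w_0,\dots,\tilde w_D$, we represent it by
\[
h=\sum\nolimits_{j=0}^D(\tilde w_{D-j}-w_e)z^j\in\R[z]^q .
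\]
If a trajectory performs this excursion during $[\theta-D,\theta]$ and rests otherwise, then
\begin{equation}\label{single}
(c\circ w)_k=c(1)w_e+[z^{\theta-k}](ch).
\end{equation}
We claim that $c\in\cN$ if and only if $c(1)w_e=0$ and $ch=0$ for all excursions $h$. Necessity follows from the resting trajectory and \eqref{single} with large $\theta$. Conversely, let $c\notin\cN$, and apply Lemma~\ref{le:decisive} to $c$ with horizon $\deg c+1$. Rest for $\deg c$ steps, steer to $x^*$, apply $u'$ or $u''$, and return to $x_e$. After padding with rest, both motions are excursions, and one of them gives $c\circ w\ne0$. By \eqref{single}, the claim follows.

\emph{Step 2: A chain of modules.}
Let $\cN_0=\{c:c(1)w_e=0\}$. As long as $\cN_{i-1}\ne\cN$, Step 1 provides an excursion $h_i$ with $\cN_{i-1}h_i\ne\{0\}$, and we set
\[
\cN_i=\{c\in\cN_{i-1}:ch_i=0\}\supseteq\cN .
\]
The module $\cN_i$ has rank $q-i$, so the chain ends with some $\cN_m=\cN$. Theorem~\ref{th:reduced}, \eqref{codim} and \eqref{dim} give $m\le r$. Moreover, $m\ge1$, since otherwise $\cN$ would contain all multiples of $z-1$ and all trajectories would be constant. Let $\sigma_i$ be the degree of $\cN_i$. Then $\sigma_0=0$ if $w_e=0$, and $\sigma_0=1$ otherwise. Let $p_i$ generate the ideal $\cN_{i-1}h_i$. We show that, for $\lambda\ge\sigma_{i-1}+D$,
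\begin{equation}\label{image}
\cN_{i-1}^{<\lambda}\,h_i=p_i\,\R[z]^{<\lambda+\sigma_i-\sigma_{i-1}} .
\end{equation}

Take a basis $b_j$ of $\cN_{i-1}$ as in Theorem~\ref{th:reduced}, and write $b_jh_i=p_i\gamma_j$. The $\gamma_j$ generate $\R[z]$. Let $e=\max_j(\deg\gamma_j-\nu_j)$, and number the basis so that $j=1$ attains the maximum. Then $\gamma_1\neq0$ and $e\le D$. Theorem~\ref{th:reduced} gives $\cN_{i-1}^{<\lambda}h_i\subseteq p_i\R[z]^{<\lambda+e}$.

For the reverse inclusion, let $\deg\pi<\lambda+e$ and write $\pi=\sum_ja_j\gamma_j$. Dividing by $\gamma_1$ and absorbing the quotients into $a_1$, we may assume $\deg a_j<\deg\gamma_1$ for $j\ge2$. For these $j$,
\[
\deg a_j+\nu_j<e+\nu_1+\nu_j\le D+\sigma_{i-1}\le\lambda ,
\]
and so $\deg(a_j\gamma_j)<\lambda+e$. Hence $\deg(a_1\gamma_1)<\lambda+e$ as well, which means $\deg a_1+\nu_1<\lambda$. Thus $c=\sum_ja_jb_j$ lies in $\cN_{i-1}^{<\lambda}$, and $ch_i=p_i\pi$. Finally, the kernel of $c\mapsto ch_i$ on $\cN_{i-1}^{<\lambda}$ is $\cN_i^{<\lambda}$. Comparing dimensions for large $\lambda$ gives $e=\sigma_i-\sigma_{i-1}$, which proves \eqref{image}.

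Since $e\le D$, we have $\sigma_i\le1+iD$. In particular, \eqref{image} applies with $\lambda=\ell$. Put $\delta_i=\ell+\sigma_i-\sigma_{i-1}$, and let $o_i\ge0$ be the largest integer such that $z^{o_i}$ divides $p_i$. Using $o_i\le\deg(b_1h_i)$, $\ell\ge P+rD+2$, \eqref{codim} and \eqref{image}, we find
\begin{gather}
o_i\le\sigma_{i-1}+D,\qquad\delta_i\ge\sigma_i+D+P+1,\label{est}\\
d_\ell=\sigma_0+\delta_1+\dots+\delta_m .\label{sum}
\end{gather}

\emph{Step 3: The schedule.}
For $1\le i\le m$, define
\[
K_i=\delta_i+\dots+\delta_m-1,\qquad\theta_i=K_i+o_i,
\]
and put $K_{m+1}=-1$ and $\theta_{m+1}=P-1$. By \eqref{est}, we have $\theta_{i+1}=K_i-\delta_i+o_{i+1}\le K_i-P-1$ for $i<m$, and $K_m-D\ge P$. Therefore
\begin{equation}\label{sep}
\theta_{i+1}<K_i-D\le\theta_i-D\qquad(1\le i\le m).
\end{equation}
The intervals $[\theta_i-D,\theta_i]$ are thus disjoint and start no earlier than time $P$. Perform $h_i$ during the $i$th interval, so that $h_m$ comes first and $h_1$ last. Rest at all other times $k\ge P$.

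\emph{Step 4: Independence of the columns.}
Let $c\in\cN_{i-1}$ with $i\le m$, and let $k\ge K_i$. By \eqref{sep}, $(c\circ w)_k$ involves only samples after time $\theta_{i+1}$. These consist of $w_e$ and the excursions $h_1,\dots,h_i$. Since $c(1)w_e=0$ and $ch_j=0$ for $j<i$,
\[
(c\circ w)_k=[z^{K_i+o_i-k}](ch_i).
\]
As $p_i$ divides $ch_i$, this shows that
\begin{equation}\label{vanish}
(c\circ w)_k=0\quad\text{for all }c\in\cN_{i-1},\ k>K_i ,
\end{equation}
and that $(c\circ w)_{K_i}\ne0$ if $ch_i=p_i$. Statement \eqref{vanish} also holds for $i=m+1$, because $\cN_m=\cN$.

Now fix $i\le m$ and $0\le j<\delta_i$. Choose $c^*\in\cN_{i-1}$ with $c^*h_i=p_i$. By \eqref{image}, there is $c\in\cN_{i-1}^{<\ell}$ with $ch_i=z^jp_i$. Then $c-z^jc^*\in\cN_i$, and \eqref{vanish} gives
\[
(c\circ w)_k=(c^*\circ w)_{k+j}\qquad(k>K_{i+1}).
\]
Since $K_i-j>K_{i+1}$, the left-hand side is nonzero at $k=K_i-j$ and zero at all later $k$. Since $\deg c<\ell$, it is a fixed linear functional applied to $W_k$. The numbers $K_i-j$ run through $[0,K_1]$. Hence no column $W_k$ with $k\le K_1$ lies in the span of the later columns.

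If $w_e=0$, then \eqref{sum} gives $d_\ell=K_1+1$. If $w_e\ne0$, then $d_\ell=K_1+2$. In that case $W_{K_1+1}\ne0$, because $K_1+\ell>\theta_1$ and so its last block is $w_e$. In both cases, $W_0,\dots,W_{d_\ell-1}$ are linearly independent.
\end{proof}

\subsection{Consequences for Flat Systems}
We now return to \eqref{flat}. For $L>n$, define
\[
N^\star:=d_{L-n}+L-1 .
\]
By \eqref{NPE} and \eqref{dim}, $N^\star\le N_{\rm PE}-rn$. We say that data \emph{represent} the system if the conclusion of Theorem~\ref{th:old} holds for them. The following result strengthens that theorem.

\begin{proposition}\label{pr:flat}
Consider a flat SISO system \eqref{flat}, noise-free data, and $L>n$.

(i) The data represent the system if and only if the matrix in \eqref{repflat} has rank $d_{L-n}$. This requires $N\ge N^\star$.

(ii) There is a rule, independent of $a$, that selects $u_k$ from $u_{[0,k-1]}$ and $y_{[0,k]}$ and yields representing data from every initial state with
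\begin{align*}
N&\le N^\star+r\max\{n,3n-L\}+n-1\\
&\le r\max\{L,2n\}+L+2n-2 .
\end{align*}

(iii) If $L\ge4n(r+1)$, there is such a rule with $N=N^\star$.
\end{proposition}
\begin{proof}
Put $x_k=\xi_k$, $\ell=L-n$, $\kappa=n$ and $\tau=n-1$. Then $N=T+L-1$, and \eqref{rep} is \eqref{repflat} with some rows repeated. Its matrix has the same rank as the one in \eqref{rank}, since its last block row depends on the others. The claims follow from Propositions~\ref{pr:rank}--\ref{pr:exact} and \eqref{dim}. Here \eqref{long} becomes $L\ge4nr+3n+1$, which holds in (iii).
\end{proof}

For $L\ge2n$, the experiment in (ii) has at most $N_{\rm PE}+n-1$ samples, and it succeeds whether or not PE data exist. The experiment in (iii) is at least $rn$ samples shorter than any data to which Theorem~\ref{th:old} applies. The next result shows that additional samples are unavoidable for short horizons.

\begin{proposition}\label{pr:lower}
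For all $n\ge1$ and $r\ge2$, there is a smooth basis $\Psi$ with the following property. For every $L>n$ and every deterministic rule that selects $u_k$ from $u_{[0,k-1]}$ and $y_{[0,k]}$, there are a flat system \eqref{flat} and an initial state for which representing data require
\[
N\ge\max\{2n(r-1),\ n+r(L-n)\}+L-1 .
\]
\end{proposition}
\begin{proof}
Let $\beta$ be smooth, positive on the real interval $(0,1)$, and zero elsewhere. Writing $\xi^{(j)}$ for the $j$th entry of $\xi$, set
\[
\psi_1=u+\xi^{(n)},\qquad
\psi_i=\prod_{j=1}^n\beta(\xi^{(j)}-in-j)\quad(2\le i\le r).
\]
Take $a_1=1$. The system is then flat for all $a_2,\dots,a_r$.

As functions of $y_{[0,L-1]}\in\R^L$, the entries of $W_0$ span the same space as $y_0,\dots,y_{L-1}$ and the $\psi_i(\xi_k)$ with $i\ge2$ and $k<L-n$. The latter functions are bounded. Each of them can be made the only nonzero one among them, by setting the outputs outside $[k,k+n-1]$ to zero. All these functions are therefore independent, and $d_{L-n}=n+r(L-n)$. It remains to force $T\ge2n(r-1)$.

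Call $i\ge2$ \emph{active} at time $k$ if $\psi_i(\xi_k)\ne0$. This requires $in+1<y_k<in+2$. So at most one $i$ is active at any time, and none is if $y_k\le0$. Put $y_0=\dots=y_{n-2}=0$, which fixes $u_0,\dots,u_{n-2}$. If $y_{n-1}<0$, nothing is active before time $n$, and $y_{n-1+j}=y_{n-1}+u_0+\dots+u_{j-1}$ for $0\le j<n$. Choose $y_{n-1}$ so that all these values are negative. Then nothing is active before time $2n-1$.

The coefficient $a_i$ has no effect until $i$ is first active, say at time $s$, so we can fix it then. The outputs $y_{[0,s+n-1]}$, and hence the inputs $u_{[0,s+n-1]}$, do not depend on the coefficients not yet fixed. For $1\le j<n$, we have $in+j+1<y_{s+j}<in+j+2$, so nothing is active at time $s+j$. Thus, for $0\le j<n$,
\[
y_{s+n+j}=y_{s+n-1}+u_s+\dots+u_{s+j}+a_i\psi_i(\xi_s).
\]
Choose $a_i$ so that these $n$ values are negative. Then nothing is active during $[s+1,s+2n-1]$. Coefficients that are never fixed in this way are set to zero.

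Condition \eqref{rank} requires each $i\ge2$ to be active at some time $k\le T-1$. Hence $T-1\ge2n-1+2n(r-2)$.
\end{proof}

For $n<L\le2n$, this bound differs by at most $4n-1$ from the second bound in Proposition~\ref{pr:flat}(ii), for every $r\ge2$. The proof also shows that $N=N^\star$ cannot be guaranteed by a deterministic rule if $r(3n-L)>3n$. Some restriction on $L$ in part (iii) is therefore necessary. We do not know whether it has to grow with $r$.

\begin{remark}
The simulation and output-matching results \cite[Props.~2 and~3]{Alsalti21} use PE only through Theorem~\ref{th:old}, so they remain valid for the data of Proposition~\ref{pr:flat}. The experiments themselves determine the coefficients along the way and use them for planning. Our bounds concern the number of samples. For general $\Psi$, we make no claim about the computational cost of planning.
\end{remark}

\section{Examples}
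Example~\ref{ex:pend} is a system for which PE is impossible. Example~\ref{ex:open} shows that feedback is needed, and Example~\ref{ex:cycle} shows that \eqref{bound} can hold with equality.

\begin{example}\label{ex:pend}
A discretized pendulum with viscous and Coulomb friction has the form
\begin{align*}
y_{k+2}={}&a_1u_k+a_2y_k+a_3y_{k+1}\\
&+a_4\sin y_k+a_5\sgn(y_{k+1}-y_k),
\end{align*}
with $a_1\ne0$. Here $n=2$, $r=5$ and $N_{\rm PE}=6L+1$. Since $y_k$ is a basis function, no data are PE of order $L\ge3$.

The entries of $W_0$ span the same functions as $y_0,\dots,y_{L-1}$ together with $\sin y_k$ and $\sgn(y_{k+1}-y_k)$ for $k\le L-3$. These are independent, because the sign functions jump across different hyperplanes and the sines are bounded functions of different variables. Hence $d_{L-2}=3L-4$, $\mu_{L-2}=3$ and $N^\star=4L-5$. By \eqref{bound}, at most $4L+2$ samples represent the system for every $L\ge4$. For $L\ge48$, Proposition~\ref{pr:flat}(iii) attains the minimum $4L-5$.
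\end{example}

\begin{example}\label{ex:open}
Independent random inputs can fail for non-analytic bases \cite{Mania20,Musavi26}. Here no open-loop input works for all coefficients. Let $\beta$ be as above, let $0<\varepsilon<1/2$, and consider
\[
y_{k+1}=(u_k+3y_k)+b\,(e^{y_k}-1)+\beta\big((y_k-2)/\varepsilon\big),
\]
with $y_0=1$ and a real parameter $0\le b\le1$. The basis functions are $u+3y$, $e^y-1$ and $\beta((y-2)/\varepsilon)$. This is a smooth flat system.

Fix an infinite input sequence, and let $\tilde y_k(b)$ be the response with the last term removed. The derivative $\eta_k=\partial\tilde y_k/\partial b$ satisfies $\eta_1=e-1>1$ and, by induction,
\[
\eta_{k+1}=(3+be^{\tilde y_k})\eta_k+e^{\tilde y_k}-1\ge3\eta_k-1\ge2\eta_k .
\]
Thus the set of $b$ with $2<\tilde y_k(b)<2+\varepsilon$ for some $k$ has measure at most $\sum_{k\ge1}2^{1-k}\varepsilon=2\varepsilon$. For all other $b$, we have $y_k=\tilde y_k$ for all $k$, and the third basis function vanishes along the whole trajectory. The representation then fails for all $N$ and $L$.

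By Fubini's theorem, any random open-loop input succeeds with probability at most $2\varepsilon$ for some $b$. In contrast, Proposition~\ref{pr:flat}(ii) succeeds for every $b$ with $N\le4L$.
\end{example}

\begin{example}\label{ex:cycle}
Let $n=\kappa+1$, and let $X$ consist of the unit vectors $e_0,\dots,e_\kappa$ of $\R^n$. Let $Ae_i=e_{i+1}$ with indices modulo $n$, and take $\Theta=0$, $\tau=0$, $U=\R^r$ and $\Psi(u,x)=(e_0^\top x)u$. Let $\ell=jn+1$ and $x_0=e_1$.

Project $W_k$ onto the entries $e_0^\top x_k$ and $\Psi_k,\Psi_{k+n},\dots,\Psi_{k+jn}$. The image of $V_\ell$ has dimension $1+r(j+1)$, but a column has a nonzero image only if $k\equiv\kappa$ modulo $n$. Hence \eqref{rank} requires
\[
T\ge n+rn(j+1)=n+r\ell+r\kappa\ge d_\ell+r\kappa .
\]
So \eqref{bound} is attained for $\tau=0$, all $r$ and $\kappa$, and arbitrarily long horizons. In particular, the equilibrium in Proposition~\ref{pr:exact} cannot be dispensed with.
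\end{example}

\section{Conclusions}
For globally flat systems with an exact basis expansion and noise-free measurements, a data-based representation can always be obtained from one online experiment. Neither PE nor regularity of the basis functions is needed. In the SISO case, the length is exactly minimal for $L\ge4n(r+1)$ and within $(r+1)n$ samples of the minimum for $L\ge2n$. For $n<L\le2n$, it is within $4n-1$ samples of the worst-case optimum of deterministic designs. Open questions include the exact length for intermediate horizons, efficient planning for structured bases, and the conditioning of the Hankel matrices when the data are noisy.

\end{document}
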